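# What the Adversary Has to Know: Thompson Sampling for Online CMDPs with Anytime Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online constrained Markov decision processes (CMDPs) with anytime adversarial constraints, nature supplies the rewards and an adversary supplies a new safety constraint in every episode. The known guarantees over $K$ episodes are $\tilde O(\sqrt K)$ for both regret and strong violation. They allow the constraints to be tailored to the unknown mean reward. We ask what an adversary can do without that knowledge. With a known transition kernel and a uniformly random mean reward, we show that Thompson sampling has expected strong violation $O(1)$ and expected regret $O(\log^4K)$ against every jointly feasible constraint sequence fixed in advance. Neither Slater's condition nor a reward gap is needed. Its cancellation-free regret against the best currently feasible policy is $\tilde O(K^{1/3})$, and this exponent is optimal. In contrast, an adversary that merely watches the learner's observations can force regret or violation $\Omega(\sqrt K)$. An unknown kernel forces the same.

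## 1. Introduction

Safe reinforcement learning often has to respect requirements that arrive during operation. A delivery robot, for example, learns which routes are profitable while other parties keep imposing new limits on its movements. Zhu et al. (2025) model this as a CMDP with *anytime adversarial constraints*. Rewards are stochastic and observed along the trajectory, and an arbitrary cost function is revealed after each episode. The learner competes with the best policy that satisfies all the constraints. Safety is measured by strong violation, in which a safe episode cannot offset an unsafe one.

Their algorithm has regret and violation $\tilde O(\sqrt K)$. They identify estimation error as an obstacle to faster rates, and show that exact access to the reward and the kernel reduces the regret to $O(1)$. Their violation bound remains $\tilde O(\sqrt K)$.

A worst-case analysis of this model lets the adversary choose its constraints with exact knowledge of the mean reward, which the learner needs many episodes to estimate. In their simulation, however, rewards are drawn uniformly at random and the costs are generated without reference to them. This suggests two questions.

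**RQ1:** How much harm can anytime constraints do if the adversary does not know the reward, and does it matter whether the adversary can learn it?

**RQ2:** Is the obstacle to faster rates the estimation of the reward or the estimation of the kernel?

| | Kernel | Reward | Regret | Strong violation |
|---|---|---|---|---|
| Zhu et al. (2025) | unknown | unknown | $\tilde O(\sqrt K)$ | $\tilde O(\sqrt K)$ |
| Zhu et al. (2025), perfect simulator | exact | exact | $O(1)$ | $\tilde O(\sqrt K)$ |
| **Theorem 5.1**, oblivious adversary | known | unknown, random | $O(\log^4K)$ | $O(1)$ |
| **Theorem 5.2**, adaptive adversary | known | unknown, random | $\tilde O(\sqrt K)$ | $O(\sqrt K)$ |

*Table 1. Dependence on $K$. The first two rows hold for every reward. The last two hold in expectation over the reward.*

Our contributions are as follows.

- **Finite violation and polylogarithmic regret.** Against an oblivious adversary, Thompson sampling with the uniform prior has expected violation at most $2SAH^2$ over an infinite lifetime, and polylogarithmic expected regret. For each cost sequence, finite violation and polylogarithmic regret also hold almost surely at almost every individual reward vector.
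- **A tight cube-root rate.** We also compare each episode, without cancellation, with the best policy satisfying the constraints revealed so far. The optimal rate for this regret plus violation is $\tilde\Theta(K^{1/3})$.
- **Two obstacles.** The rate returns to $\sqrt K$ if the adversary may react to the learner's observations, although it never knows more about the reward than the learner does. It also returns to $\sqrt K$ if the kernel is unknown. Reward estimation alone therefore costs only logarithmic factors.

## 2. More Related Work

**Adversarial constraints.** Sinha and Vaze (2024) obtain $\tilde O(\sqrt K)$ regret and violation in online convex optimization, and Yu et al. (2026) treat adversarial linear CMDPs. Vaze and Sinha (2025) obtain bounded violation for special constraint shapes, or when there is no objective. Balasundaram et al. (2026) obtain violation below $\sqrt K$ in the plane.

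Sarkar and Chakrabartty (2026) study the movement needed to track a *known* objective over nested sets. They obtain $\Theta(\sqrt{\log K})$ under strong convexity, and $O(1)$ if the objective grows at a uniform linear rate away from every constrained minimizer set. Like them, we use the credit created by a worsening benchmark. Our objective is linear and unknown, and no growth condition is assumed.

**Random objectives.** Telescoping support functions after an integration by parts is the Steiner point argument of Bubeck et al. (2020). That argument controls the *average* optimizer of a random linear objective. Lemma 5.8 below controls the violation of the random optimizer itself, with the positive part inside the expectation. Lemma 5.9 follows the one-coordinate-at-a-time method of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006), in a multiplicative form that applies to non-integral sets.

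**Bayesian regret.** We use the posterior sampling identity of Osband et al. (2013) and Russo and Van Roy (2014). Kalagarla et al. (2023) apply posterior sampling to fixed constraints, with strict feasibility and cancellation. For finitely many arms, Bayesian regret is $\Theta(\log^2K)$ (Lai, 1987; Atsidakou et al., 2023). Those analyses integrate over finitely many gaps, whereas our feasible set changes and can acquire arbitrarily many vertices. Raghavan et al. (2018) derive $\tilde O(K^{1/3})$ Bayesian regret for linear bandits with randomly perturbed contexts. Our constraints are not perturbed.

## 3. Preliminaries

**Notation.** Write $[x]^+=\max\{x,0\}$, and let $e_i$ be the $i$-th coordinate vector.

Consider an episodic MDP with $S$ states, $A$ actions and $H$ steps. The kernel and initial distribution are known, except in Theorem 5.3(c). Index the triples $(s,a,h)$ by $i\in[n]$, where $n=SAH$.

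The occupancy measures form a polytope $\mathcal Q\subset[0,1]^n$ on which $\|q\|_1=H$. Each $q\in\mathcal Q$ is realized by the policy $\pi_h(a\mid s)\propto q_{(s,a,h)}$ (Altman, 1999). We therefore say that the learner plays $q_k\in\mathcal Q$ in episode $k$.

The mean reward $r$ is uniform on a known box $B=\prod_iB_i\subset[0,1]^n$ with sides of length $\sigma\in(0,1]$. The basic case is $B=[0,1]^n$. A smaller $\sigma$ gives both players more prior knowledge. Each visit to $i$ returns an independent Bernoulli$(r_i)$ reward. Independent rewards in $[0,1]$ reduce to this case by randomized rounding (Agrawal and Goyal, 2012).

The cost $d_k\in[-1,1]^n$ is revealed after episode $k$. We consider two kinds of adversary.

- **Oblivious:** the sequence $(d_k)$ is fixed in advance. It may depend on the MDP, the box and the algorithm, but not on $r$.
- **Adaptive:** $d_k$ may also depend on the policies, trajectories and observed rewards of earlier episodes, and on independent random coins.

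Define
$$\mathcal C_k=\{q\in\mathcal Q: d_j^\top q\le0\text{ for all }j\le k\},\qquad v_k(x)=\max_{q\in\mathcal C_k}x^\top q\quad(x\in\mathbb R^n).$$
As in Zhu et al. (2025), we assume that every $\mathcal C_k$ is nonempty. Let $u_k(x)$ be the lexicographically first maximizer. Their two criteria are
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(v_K(r)-r^\top q_k\big),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K[d_k^\top q_k]^+ .$$
We also study the *running regret*
$$\mathrm{Run}(K)=\sum_{k=1}^K\big[v_k(r)-r^\top q_k\big]^+ .$$
It dominates both $\mathrm{Regret}(K)$ and the strong regret $\sum_k[v_K(r)-r^\top q_k]^+$. Expectations include the draw of $r$.

## 4. Main Algorithm

Let $N_{k,i}$ be the number of visits to $i$ before episode $k$, and let $W_{k,i}$ be the total reward from those visits. The posterior density of $r_i$ is
$$f_{k,i}(x)\propto x^{W_{k,i}}(1-x)^{N_{k,i}-W_{k,i}},\qquad x\in B_i .$$

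> **Algorithm 1: Thompson sampling over the surviving policies**
>
> For $k=1,2,\dots$
> 1. Draw $\tilde r_{k,i}\sim f_{k,i}$ independently for $i\in[n]$.
> 2. Play $q_k=u_{k-1}(\tilde r_k)$.
> 3. Observe the trajectory, its rewards and $d_k$. Update the counts and form $\mathcal C_k$.

Step 2 is linear programming. The algorithm has no tuning parameter and does not need to know $K$.

## 5. Main Result

Put $\ell(k)=\lfloor\log_2k\rfloor+1$, $L_\ell=\ln(4n^28^\ell)$ and $L=L_{\ell(K)}=O(\log(2nK))$.

**Theorem 5.1 (Oblivious adversary).** *For every oblivious cost sequence and every $K$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Violation}(K)\le\frac{2nH}{\sigma},\qquad \mathbb E\,\mathrm{Regret}(K)\le\frac{20\,n^2L^4}{\sigma},\qquad \mathbb E\,\mathrm{Run}(K)\le12\,n\Big(\frac{L^2K}{\sigma}\Big)^{1/3}+1 .$$
*Moreover, fix any infinite cost sequence. For Lebesgue-almost every $r\in B$, with probability one,*
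$$\sum_{k=1}^\infty[d_k^\top q_k]^+<\infty\qquad\text{and}\qquad\sup_{K\ge2}\frac{\mathrm{Regret}(K)}{\log^6K}<\infty .$$

**Theorem 5.2 (Adaptive adversary).** *Against every adaptive adversary, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Violation}(K)\le nH\Big(\frac2\sigma+\pi\sqrt{\frac K\sigma}\Big),\qquad\mathbb E\,\mathrm{Run}(K)\le6\sqrt{LnHK}+1 .$$

**Theorem 5.3 (Lower bounds).** *There are absolute constants $c>0$ and $K_0$ for which the following hold. Each part uses an MDP with $S,A,H\le3$ and a suitable box, and applies to every algorithm.*

*(a) For $\sigma\le10^{-3}$ and $K\ge512/\sigma^2$, an oblivious adversary forces*
$$\mathbb E[\mathrm{Run}(K)+\mathrm{Violation}(K)]\ge c\,(K/\sigma)^{1/3}.$$

*(b) For $\sigma=10^{-3}$ and $K\ge K_0$, an adaptive adversary forces*
$$\mathbb E[\mathrm{Regret}(K)+6\,\mathrm{Violation}(K)]\ge c\sqrt K.$$

*(c) Let $\sigma=10^{-3}$ and $K\ge 2$, and let one transition probability be unknown and uniform on $[1/2,2/3]$. Then a single known, strictly feasible constraint forces*
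$$\mathbb E[\mathrm{Regret}(K)+4\,\mathrm{Violation}(K)]\ge c\sqrt K.$$

**Remark 5.4.** All three expectation bounds in Theorem 5.1 become $\tilde O(\sqrt K)$ at $\sigma=K^{-1/2}$. The worst-case rates thus correspond to an adversary that knows the reward to the accuracy of $K$ samples. Some logarithmic growth of the regret is unavoidable, since Bayesian regret is $\Omega(\log^2K)$ already for unconstrained bandits (Lai, 1987).

### 5.1 Sketch of the Theoretical Analysis

Let $\mathcal F_k$ be generated by the first $k-1$ episodes and by $d_k$. Define
$$q_k^*=u_{k-1}(r),\qquad\Delta_k=r^\top(q_k^*-q_k)\in[0,H].$$
We begin with two facts, which hold for both kinds of adversary.

**Fact 5.5.** *Given $\mathcal F_k$, the vectors $r$ and $\tilde r_k$ are independent, and each has density $\prod_if_{k,i}$.*

Indeed, the Bernoulli rewards contribute the only factors of the likelihood that depend on $r$.

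**Fact 5.6.** *For every $i$ and every function $\phi\ge0$,*
$$\mathbb E\Big[\sum_{k\le K}\phi(N_{k,i})\,q_{k,i}\,\Big|\,r\Big]=\mathbb E\Big[\sum_{0\le t<N_{K+1,i}}\phi(t)\,\Big|\,r\Big].$$

This holds because episode $k$ visits $i$ at most once, with conditional probability $q_{k,i}$.

Next define the scale $j(k,i)=\lfloor\log_2(N_{k,i}+1)\rfloor$, which is less than $\ell(k)$, and the widths
$$b_{\ell,j}=2\sqrt{L_\ell2^{-j}},\qquad\beta_{k,i}=b_{\ell(k),j(k,i)}\le\sqrt{\frac{8L_{\ell(k)}}{N_{k,i}+1}}.\tag{1}$$
The ***good event*** $G_k$ is that $|\tilde r_{k,i}-r_i|\le\beta_{k,i}$ for all $i$.

**Lemma 5.7.** *For both kinds of adversary, $\Pr(G_k^c)\le1/(nk^2)$.*

The violation analysis rests on the next lemma. For a continuously differentiable density $f$ on an interval $[a,b]$, let $\mathrm V(f)=f(a)+f(b)+\int_a^b|f'|$.

**Lemma 5.8 (Violation of a random optimizer).** *Let $X$ have independent coordinates with continuously differentiable densities $f_i$ on $B_i$. For every fixed cost sequence,*
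$$\sum_k\mathbb E\big[d_k^\top u_{k-1}(X)\big]^+\le H\sum_i\mathrm V(f_i).$$

The regret analysis needs a substitute for a reward gap. The following lemma says that, for a typical reward, near-optimal policies visit each triple with nearly the same probability. The error is relative, which compensates for the poor estimates at rarely visited triples.

**Lemma 5.9 (Multiplicative isolation).** *Fix a nonempty compact $\mathcal C\subset[0,1]^n$, an index $i$, and $\tau,\epsilon>0$. Let $v(x)=\max_{q\in\mathcal C}x^\top q$. There is a function $\omega\ge0$ with*
$$\mathbb E\,\omega(r)\le\frac\tau\sigma\ln(1+1/\epsilon)$$
*such that, whenever $q,q'\in\mathcal C$ satisfy $\min\{x^\top q,\,x^\top q'\}\ge v(x)-\Gamma$,*
$$q_i-q_i'\le\frac{2\Gamma}\tau+\omega(x)(q_i+\epsilon).$$

We apply this lemma only at dyadic times. Between those times the optimum falls by
$$\gamma_k=v_{m_{\ell(k)}}(r)-v_{k-1}(r)\ge0,\qquad\text{where } m_\ell=2^{\ell-1}-1 .$$
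This fall weakens the isolation bound, but it also lowers the benchmark for all earlier episodes.

**Lemma 5.10 (Credit).** *On every sample path, $\mathrm{Regret}(K)\le\sum_{k\le K}(\Delta_k-\gamma_k/2)$.*

The lemmas are proved in Appendix A, and Theorem 5.3 is proved in Appendix B.

### 5.2 Proof of the Main Theorem

Here the cost sequence is fixed, so the functions $u_k$ and $v_k$ are deterministic.

**Violation analysis.** By Fact 5.5, each $\tilde r_k$ is unconditionally uniform on $B$. Hence
$$\mathbb E[d_k^\top q_k]^+=\mathbb E[d_k^\top u_{k-1}(r)]^+ .$$
The uniform density has $\mathrm V(f)=2/\sigma$, so Lemma 5.8 gives the bound $2nH/\sigma$.

**Regret analysis.** For each $\ell$, $j<\ell$ and $i$, apply Lemma 5.9 with
$$\mathcal C=\mathcal C_{m_\ell},\qquad\tau=6n\,b_{\ell,j},\qquad\epsilon=2^{-\ell}.$$
The resulting function $\omega_{\ell,j,i}$ satisfies
$$\mathbb E\,\omega_{\ell,j,i}(r)\le6n\,b_{\ell,j}L_\ell/\sigma.\tag{2}$$
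Write $\omega_{k,i}=\omega_{\ell(k),j(k,i),i}(r)$. Both $q_k$ and $q_k^*$ belong to $\mathcal C_{m_{\ell(k)}}$, and their rewards are within $\Delta_k+\gamma_k$ of its optimum. Therefore
$$\beta_{k,i}[q_{k,i}-q^*_{k,i}]^+\le\frac{\Delta_k+\gamma_k}{3n}+\beta_{k,i}\,\omega_{k,i}\big(q_{k,i}+2^{-\ell(k)}\big).\tag{3}$$
The same inequality holds with $q_{k,i}$ and $q^*_{k,i}$ interchanged. Let $Z_k$ be the sum over $i$ of the last term in (3), and let $Z_k^*$ be its analogue with $q_k^*$.

Put $\tilde\Delta_k=\tilde r_k^\top(q_k-q_k^*)\ge0$. On $G_k$,
$$\Delta_k+\tilde\Delta_k=(\tilde r_k-r)^\top(q_k-q_k^*)\le\sum_i\beta_{k,i}|q_{k,i}-q_{k,i}^*|.\tag{4}$$
Given $\mathcal F_k$, exchanging $r$ and $\tilde r_k$ preserves their joint law. The exchange swaps $q_k$ with $q_k^*$ and $\Delta_k$ with $\tilde\Delta_k$, and it leaves $G_k$ and the widths unchanged. Using Lemma 5.7 and $\Delta_k\le n$ outside $G_k$, and then (3),
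$$\mathbb E\Delta_k\le\mathbb E\sum_i\beta_{k,i}[q_{k,i}-q^*_{k,i}]^++k^{-2}\le\tfrac13\mathbb E[\Delta_k+\gamma_k]+\mathbb EZ_k+k^{-2}.$$
Rearranging gives
$$\mathbb E[\Delta_k-\gamma_k/2]\le\tfrac32\big(\mathbb EZ_k+k^{-2}\big).\tag{5}$$

The term $Z_k$ involves only the occupancy actually played, so Fact 5.6 applies to it. Exactly $2^j$ values of a visit count have scale $j$. Thus
$$\mathbb E\Big[\sum_{k:\ \ell(k)=\ell,\ j(k,i)=j}\big(q_{k,i}+2^{-\ell}\big)\,\Big|\,r\Big]\le2^j+\tfrac12\le2^{j+1}.$$
Since $\omega_{\ell,j,i}(r)$ depends only on $r$, inequality (2) yields
$$\sum_{k:\,\ell(k)=\ell}\mathbb EZ_k\le\sum_i\sum_{j<\ell}\frac{6nL_\ell}\sigma\,b_{\ell,j}^2\,2^{j+1}=\frac{48\,n^2\ell L_\ell^2}\sigma .$$
Sum over $\ell\le\ell(K)$ and use $\ell(K)\le L/2$. By (5) and Lemma 5.10,
$$\mathbb E\,\mathrm{Regret}(K)\le18n^2L^4/\sigma+3\le20n^2L^4/\sigma .$$

**Running regret analysis.** Since $v_k\le v_{k-1}$, we have $\mathrm{Run}(K)\le\sum_k\Delta_k$. Fix $k$ and put $Y_i(x)=u_{k-1}(x)_i\in[0,1]$. Optimality gives
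$$(x-x')^\top\big(u_{k-1}(x)-u_{k-1}(x')\big)\ge0,$$
so $Y_i$ is nondecreasing in $x_i$.

Let $r^{(i)}$ be $r$ with its $i$-th coordinate replaced by $\tilde r_{k,i}$. By Fact 5.5,
$$\mathbb E[\Delta_k\mid\mathcal F_k]=\sum_i\mathrm{Cov}\big(r_i,Y_i(r)\mid\mathcal F_k\big)=\frac12\sum_i\mathbb E\big[(\tilde r_{k,i}-r_i)\big(Y_i(r^{(i)})-Y_i(r)\big)\,\big|\,\mathcal F_k\big].$$
Fix $b\ge0$. We bound the product inside the last expectation in three cases.

- On $G_k\cap\{\beta_{k,i}\le b\}$, it is at most $b\,(Y_i(r+be_i)-Y_i(r-be_i))$. Integrating over $r_i$ and using monotonicity bounds the mean of this quantity by $2b^2/\sigma$.
- On $G_k\cap\{\beta_{k,i}>b\}$, it is at most $\beta_{k,i}(Y_i(r^{(i)})+Y_i(r))$. Given $\mathcal F_k$, both values of $Y_i$ have the law of $q_{k,i}$.
- Outside $G_k$, it is at most $1$.

Summing over $i$ and $k$,
$$\sum_{k\le K}\mathbb E\Delta_k\le\frac{nKb^2}\sigma+\sum_i\mathbb E\sum_{k\le K}\beta_{k,i}\mathbf 1\{\beta_{k,i}>b\}\,q_{k,i}+1.\tag{6}$$
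For $b>0$, inequality (1) and Fact 5.6 bound the middle term by
$$n\sum_{1\le t\le8L/b^2}\sqrt{8L/t}\le16nL/b.$$
Taking $b=2(L\sigma/K)^{1/3}$ proves the third bound.

**Almost every reward.** By Fubini's theorem, it suffices to prove both claims almost surely under the joint law. The total violation is finite because its expectation is finite.

For the regret, treat $n$ and $\sigma$ as constants. By (2), the random variable
$$M=\sum_{\ell\ge1}\sum_{j<\ell}\sum_i\frac{\omega_{\ell,j,i}(r)}{b_{\ell,j}\,\ell^{7/2}}$$
has finite mean. By its definition, $\omega_{k,i}\le M\,\ell(k)^{7/2}\beta_{k,i}$.

On $G_k$, use (4) and, for each $i$, the applicable version of (3). This gives
$$\Delta_k-\gamma_k/2\le\tfrac32(Z_k+Z_k^*).$$
By (1),
$$\sum_{k\le K}(Z_k+Z_k^*)\le8ML\,\ell(K)^{7/2}D_K,\qquad D_K=\sum_{k\le K}\sum_i\frac{q_{k,i}+q^*_{k,i}+2/k}{N_{k,i}+1}.$$
Facts 5.5 and 5.6 give $\mathbb ED_K\le4n(1+\ln K)$. Apply Markov's inequality and the Borel–Cantelli lemma along $K=2^{2^t}$. Since $D_K$ is nondecreasing, we obtain $D_K=O(\log^{3/2}K)$ almost surely.

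By Lemma 5.7, almost surely only finitely many $G_k$ fail. Lemma 5.10 now bounds the regret by $O(\log^6K)$. ∎

### 5.3 Proof of Theorem 5.2

**Regret analysis.** In the derivation of (6), obliviousness was used only in the first case, which is empty when $b=0$. Hence, using $\sum_iN_{K+1,i}=HK$,
$$\mathbb E\,\mathrm{Run}(K)\le1+\mathbb E\sum_i2\sqrt{8LN_{K+1,i}}\le1+6\sqrt{LnHK}.$$

**Violation analysis.** Fact 5.5 still gives $\mathbb E[d_k^\top q_k]^+=\mathbb E[d_k^\top u_{k-1}(r)]^+$. Now condition on $\mathcal F_{K+1}$, which fixes $d_1,\dots,d_K$. Applying Lemma 5.8 to the final posterior gives
$$\mathbb E\,\mathrm{Violation}(K)\le H\sum_i\mathbb E\,\mathrm V(f_{K+1,i}).$$
The mean of the posterior density is $1/\sigma$ almost everywhere on $B_i$. By continuity and Fatou's lemma, each endpoint contributes at most $1/\sigma$ to $\mathbb E\,\mathrm V(f_{K+1,i})$.

Given $r$, the martingale $W_{k,i}-N_{k,i}r_i$ has second moment at most $Kr_i(1-r_i)$ at time $K+1$. Therefore
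$$\mathbb E\int_{B_i}|f'_{K+1,i}|=\mathbb E\frac{|W_{K+1,i}-N_{K+1,i}r_i|}{r_i(1-r_i)}\le\frac{\sqrt K}\sigma\int_{B_i}\frac{dx}{\sqrt{x(1-x)}}\le\pi\sqrt{\frac K\sigma}.$$
For the last step, the integrand is convex and symmetric about $1/2$. The integral is thus largest for $B_i=[0,\sigma]$, where it equals $2\arcsin\sqrt\sigma\le\pi\sqrt\sigma$. ∎

## 6. Conclusion

With a known kernel, the cost of anytime adversarial constraints depends on what the adversary knows about the reward. Constraints chosen independently of a random reward allow finite lifetime violation and polylogarithmic regret. Constraints that follow the learner's own estimates restore the $\sqrt K$ rate, and so does an unknown kernel.

The fast rates hold on average and almost everywhere; they are not uniform over rewards. We do not claim that the powers of $n$ and $\log K$ are optimal. For strong regret against the final benchmark, Theorem 5.1 gives $\tilde O(K^{1/3})$, and we have not determined whether this can be improved.

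## A. Proofs of the Key Lemmas

### A.1 Proof of Lemma 5.7

Write $\ell=\ell(k)$. If $N_{k,i}=0$, then $\beta_{k,i}\ge1$ and coordinate $i$ cannot violate $G_k$.

Otherwise $N_{k,i}\ge2^{j(k,i)-1}$, so $\sqrt{L_\ell/(2N_{k,i})}\le\beta_{k,i}/2$. Apply Hoeffding's inequality with a union bound over the fewer than $2^\ell$ possible counts. The empirical mean is farther than $\beta_{k,i}/2$ from $r_i$ with probability at most $2^{\ell+1}e^{-L_\ell}$.

By Fact 5.5, the same bound holds for $\tilde r_{k,i}$. Hence
$$\Pr(G_k^c)\le4n2^\ell e^{-L_\ell}=\frac1{n4^\ell}\le\frac1{nk^2}.\qquad∎$$

### A.2 Proof of Lemma 5.8

The functions $g_k=v_{k-1}-v_k$ are nonnegative and Lipschitz. Since $0\le v_k\le H$ on $B$, we have $\sum_kg_k\le H$ there.

For almost every $x$, all the convex functions $v_k$ are differentiable at $x$. The maximizers are then unique, and $u_k(x)=\nabla v_k(x)$. At such a point we claim that
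$$[d_k^\top u_{k-1}(x)]^+\le d_k^\top\big(u_{k-1}(x)-u_k(x)\big)=d_k^\top\nabla g_k(x).\tag{7}$$
If $d_k^\top u_{k-1}(x)\le0$, the old maximizer lies in $\mathcal C_k$. Then $u_k(x)=u_{k-1}(x)$ and both sides vanish. Otherwise (7) follows from $d_k^\top u_k(x)\le0$.

Let $\nu_i$ be the measure on $B_i$ with density $|f_i'|$, plus an atom at each endpoint equal to the value of $f_i$ there. Its total mass is $\mathrm V(f_i)$. With the other coordinates fixed, integration by parts gives
$$\Big|\int_{B_i}\partial_ig_k\,f_i\,dx_i\Big|\le\int_{B_i}g_k\,d\nu_i .$$
The right side sums over $k$ to at most $H\,\mathrm V(f_i)$. Averaging over the other coordinates gives $\sum_k|\mathbb E\,\partial_ig_k(X)|\le H\,\mathrm V(f_i)$. Now take expectations in (7), use $|d_{k,i}|\le1$, and sum over $k$ and $i$. ∎

### A.3 Proof of Lemma 5.9

Define
$$U(x)=\frac{v(x+\tau e_i)-v(x)}\tau,\qquad\psi(x)=\ln(U(x)+\epsilon),\qquad\omega(x)=\psi(x)-\psi(x-\tau e_i).$$
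We have $U\in[0,1]$, and convexity of $v$ makes $U$ nondecreasing in $x_i$. Thus $\omega\ge0$.

Along any line parallel to $e_i$, the function $\psi$ increases by at most $\ln(1+1/\epsilon)$. The integral of $\omega$ over that line is therefore at most $\tau\ln(1+1/\epsilon)$. The conditional density of $r_i$ is at most $1/\sigma$, which proves the expectation bound.

Evaluate the objective $x+\tau e_i$ at $q$ and the objective $x-\tau e_i$ at $q'$. This gives
$$U(x)\ge q_i-\Gamma/\tau,\qquad q_i'\ge U(x-\tau e_i)-\Gamma/\tau .$$
Consequently,
$$q_i'+\epsilon\ge e^{-\omega(x)}\big(U(x)+\epsilon\big)-\frac\Gamma\tau\ge e^{-\omega(x)}(q_i+\epsilon)-\frac{2\Gamma}\tau .$$
The claim follows from $e^{-\omega}\ge1-\omega$. ∎

### A.4 Proof of Lemma 5.10

For $k\le K$, let $c_k=v_{k-1}(r)-v_K(r)$. This sequence is nonnegative and nonincreasing, and $\mathrm{Regret}(K)=\sum_k(\Delta_k-c_k)$.

Since $2^{\ell(k)-1}\ge\lceil k/2\rceil$, we have $\gamma_k\le c_{2^{\ell(k)-1}}\le c_{\lceil k/2\rceil}$. Hence $\sum_k\gamma_k\le2\sum_kc_k$. ∎

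## B. Proof of Theorem 5.3

We use Pinsker's inequality, the chain rule for relative entropy, and the Bernoulli bound $\mathrm{kl}(x,y)\le5(x-y)^2$ for $y\in[0.3,0.7]$.

We also use an averaging step. Let $F\ge0$ be defined on an interval, and let $\delta$ be at most half its length. If $F(x)+F(x+\delta)\ge a$ throughout the lower half, then the average of $F$ is at least $a/4$.

Parts (a) and (b) use one state, one step and three actions, with
$$B=\Big[\frac{1-\sigma}2,\frac{1+\sigma}2\Big]\times[1-\sigma,1]\times[0,\sigma].$$
For $\theta\in[0,1]$, put
$$d(\theta)=(0,\,1-\theta,\,-\theta),\qquad\rho=r_2-r_3\in[1-2\sigma,1],\qquad w(\theta)=r_3+\rho\theta .$$
Then $|w(\theta)-\theta|\le\sigma$. Every probability vector $q$ satisfies
$$d(\theta)^\top q=q_2-\theta(1-q_1),\qquad r^\top q=q_1r_1+(1-q_1)w(\theta)+\rho\,d(\theta)^\top q.\tag{8}$$
Thus the constraint $d(\theta)$ sets the value $w(\theta)$ of the best alternative to action 1.

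### B.1 Running Regret

Let $d_k=d(\theta_k)$, where $\theta_k=\frac12+2\sigma-4\sigma k/K$, and write $w_k=w(\theta_k)$. As $k$ runs from $0$ to $K$, the value $w_k$ falls from at least $\frac12+\sigma$ to at most $\frac12-\sigma$, in steps of at most $4\sigma/K$.

The constraints tighten with $k$, so $v_k(r)=\max\{r_1,w_k\}$. By (8), episode $k$ contributes at least
$$q_{k,1}[w_k-r_1]^++(1-q_{k,1})[r_1-w_k]^+$$
to the loss $\mathrm{Run}+\mathrm{Violation}$.

Set $\epsilon=(\sigma/K)^{1/3}\le\sigma/8$. Fix $r_2,r_3$ and a point $x$ in the lower half of $B_1$. We compare $r_1=x$ with $r_1=x'=x+4\epsilon$. The window
$$I=\{k:x+\epsilon\le w_k\le x+3\epsilon\}$$
has $|I|\ge\epsilon K/(2\sigma)-1\ge1/(4\epsilon^2)$. Let $N$ count the uses of action 1 from the first episode to the end of $I$.

The expected loss under $x$ is at least $\epsilon\,\mathbb E_xN$. If $\mathbb E_xN\ge1/(1000\epsilon^2)$, it is therefore at least $1/(1000\epsilon)$.

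Otherwise, Markov's inequality gives $\Pr_x(N\le|I|/2)\ge0.99$. The relative entropy between the two histories up to the end of $I$ is at most $80\epsilon^2\,\mathbb E_xN\le0.08$. Hence $\Pr_{x'}(N\le|I|/2)\ge1/2$, and the expected loss under $x'$ is at least $\epsilon|I|/4\ge1/(16\epsilon)$.

Averaging gives expected loss at least $(K/\sigma)^{1/3}/4000$. ∎

### B.2 Adaptive Adversary

The adversary uses the learner's first $m$ samples of each action to make $w(\theta)$ nearly equal to $r_1$. Lowering the threshold gives the learner credit $O(\sqrt m)$. Resolving the near-tie then costs it $\Omega(\sqrt m\log(K/m))$.

**Construction.** Let $m=2^J\le K$ satisfy $10/\sqrt m\le\sigma$. Generate in advance an infinite list of rewards for each action, so that its $t$-th use returns the $t$-th entry.

The threshold of indifference is $\theta^*=(r_1-r_3)/\rho$. It satisfies $|\theta^*-\frac12|\le2\sigma$, and it is $3$-Lipschitz on $B$ in the maximum norm. Let $\hat\theta_j$ be its value at the empirical means of the first $2^j$ entries of the lists, projected onto $B$. By Hoeffding's inequality,
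$$\Pr\big(|\hat\theta_j-\theta^*|>t\mid r\big)\le6\exp(-2^jt^2/5).\tag{9}$$

Let $\xi$ be independent and uniform on $[-10/\sqrt m,\,10/\sqrt m]$. Define
$$\theta^{(-1)}=\tfrac12+3\sigma,\qquad\theta^{(j)}=\min\big\{\hat\theta_j+10(J-j)2^{-j/2},\ \theta^{(-1)}\big\}\quad(0\le j<J),$$
$$\theta^{(J)}=\hat\theta_J+\xi,\qquad\Theta=\min_{-1\le j\le J}\theta^{(j)}.$$
All these numbers lie within $3\sigma$ of $\frac12$.

The *stage* of episode $k$ is the largest $j\in\{0,\dots,J\}$ such that every action has already been used at least $2^j$ times. It is $-1$ if there is no such $j$. Set $\theta_k=\theta^{(j)}$ in a stage $j<J$, and $\theta_k=\Theta$ in stage $J$. Computing $\theta_k$ requires only $\xi$ and rewards the learner has already observed.

The adversary draws $d_k$ uniformly from
$$d(\theta_k),\qquad\big(-\tfrac34,\tfrac14,\tfrac14\big),\qquad\big(\tfrac14,-\tfrac34,-\tfrac34\big).$$
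The last two costs require $q_1\in[\frac14,\frac34]$. For $z$ in that interval, the vector $(z,\,\Theta(1-z),\,(1-\Theta)(1-z))$ satisfies every constraint. Therefore
$$v_K(r)\ge\bar v:=\max_{z\in[1/4,3/4]}\big\{zr_1+(1-z)w(\Theta)\big\}.$$

**Decomposition.** Let $z_k$ be $q_{k,1}$ clipped to $[\frac14,\frac34]$, and put
$$\delta_k=|q_{k,1}-z_k|,\qquad y_k=d(\theta_k)^\top q_k,\qquad T_k=\bar v-z_kr_1-(1-z_k)w(\Theta)\ge0 .$$
Averaged over the draw of $d_k$, the violation is $([y_k]^++\delta_k)/3$. By (8),
$$\bar v-r^\top q_k+2[y_k]^++2\delta_k\ge T_k-(\theta_k-\Theta)+\delta_k+|y_k|/2 .$$
Call episode $k$ *balanced* if $\delta_k+|y_k|/2\le6\sigma$. In every other episode the right side is at least $T_k$, because $\theta_k-\Theta\le6\sigma$. Let $M_j$ count the balanced episodes in stage $j$. Then
$$\mathbb E[\mathrm{Regret}(K)+6\,\mathrm{Violation}(K)]\ge\sum_{k\le K}\mathbb ET_k-\sum_{j=-1}^{J-1}\mathbb E\big[(\theta^{(j)}-\Theta)M_j\big].\tag{10}$$

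**The credit is $O(\sqrt m)$.** By (8) and $\sigma=10^{-3}$, each action has probability at least $1/10$ in a balanced episode. During a stage $j<J$, some action has been used fewer than $2^{j+1}$ times. Actions with this property can be chosen at most $3\cdot2^{j+1}$ times in total.

Thus $M_j$ is stochastically dominated by a sum of $3\cdot2^{j+1}$ independent geometric variables of mean $10$. In particular, $\mathbb EM_j^2=O(4^j)$.

Integrating (9) gives, for $j<J$,
$$\mathbb E\big([\theta^{(j)}-\theta^*]^+\big)^2=O\big((J-j)^22^{-j}\big).$$
It also gives
$$\mathbb E\big([\theta^*-\Theta]^+\big)^2\le O(1/m)+\sum_{0\le j<J}30\cdot2^{-j}e^{-20(J-j)^2}=O(1/m).$$
By Cauchy–Schwarz, the subtracted sum in (10) is
$$O\Big(\sum_{j<J}(J-j)2^{j/2}\Big)\le C_1\sqrt m$$
for an absolute constant $C_1$.

**The near-tie costs $\Omega(\sqrt m/k)$ in episode $k\ge m$.** Put $\epsilon=1/(10\sqrt k)$. Fix $r_2,r_3$ and $x$ in the lower half of $B_1$, and let $x'=x+3\rho\epsilon$. In the rest of this step, $\theta^*$ denotes the threshold for $r_1=x$. The threshold for $r_1=x'$ is then $\theta^*+3\epsilon$.

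Let $X$ consist of the first $k$ entries of the three lists. Consider the event, determined by $X$,
$$E=\big\{|\hat\theta_J-\theta^*|\le9/\sqrt m,\ \text{ and }\ \theta^{(j)}\ge\theta^*+2\epsilon\text{ for all }j<J\big\}.$$
By (9),
$$\Pr\nolimits_x(E^c)\le6e^{-16}+6\sum_{t\ge1}e^{-16t^2}<0.01 .$$
The laws of $X$ under $x$ and $x'$ have relative entropy at most $45k\epsilon^2=0.45$. Their total variation distance is therefore below $0.48$.

Given $X\in E$, the variable $\theta^{(J)}$ has density $\sqrt m/20$ throughout $[\theta^*+\epsilon,\theta^*+2\epsilon]$. When it falls in that interval, it equals $\Theta$. In that case
$$T_k\ge\rho\epsilon\big(z_k-\tfrac14\big)\ \text{ under }x,\qquad T_k\ge\rho\epsilon\big(\tfrac34-z_k\big)\ \text{ under }x' .$$

The choice $z_k$ is determined by $X$, $\theta^{(J)}$ and independent coins. Hence the conditional mean $\zeta(X,t)\in[0,\frac12]$ of $z_k-\frac14$, given $X$ and $\theta^{(J)}=t$, is the same function in both instances. It follows that
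$$\mathbb E_xT_k+\mathbb E_{x'}T_k\ge\frac{\rho\epsilon\sqrt m}{20}\int_{\theta^*+\epsilon}^{\theta^*+2\epsilon}\Big(\mathbb E_x\big[\mathbf 1_E\,\zeta(X,t)\big]+\mathbb E_{x'}\big[\mathbf 1_E\,(\tfrac12-\zeta(X,t))\big]\Big)\,dt .$$
The integrand is at least $\frac12(0.99-0.48)\ge\frac14$. Averaging gives $\mathbb ET_k\ge c_1\sqrt m/k$ for an absolute constant $c_1>0$.

**Choice of $m$.** The right side of (10) is now at least
$$\sqrt m\,\big(c_1\ln(K/m)-C_1\big).$$
Let $m$ be the largest power of two not exceeding $Ke^{-2C_1/c_1}$. For sufficiently large $K$ this choice is admissible, and the bound is at least $C_1\sqrt m=\Omega(\sqrt K)$. ∎

### B.3 Unknown Kernel

Take two steps, two actions and states $s_0,s_1$, starting in $s_0$. At the first step, action 1 moves to $s_1$ with probability $p$ and otherwise stays in $s_0$. Action 2 always stays in $s_0$. Let $p$ be uniform on $[\frac12,\frac23]$, independently of $r$.

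The mean reward of action 1 in $s_0$ at the first step lies in $[1-\sigma,1]$. All other means lie in $[0,\sigma]$. In every episode the cost is $-\frac14$ at the first step. At the second step it is $1$ in $s_1$ and $0$ in $s_0$.

A policy that first takes action 1 with probability $z$ has cost $pz-\frac14$, so $z=0$ is strictly feasible. The best reward available at a given $z$ is affine in $z$, with slope in $[1-3\sigma,1+\sigma]$. The optimum is therefore at $z^*(p)=1/(4p)$.

If the learner uses $z_k$ in episode $k$, its regret plus four times its violation in that episode is at least $\frac12|z_k-z^*(p)|$.

Fix $r$, take $p$ in the lower half of its interval, and let $p'=p+1/(10\sqrt K)$. The two histories have relative entropy at most $0.05$, while $|z^*(p)-z^*(p')|\ge1/(40\sqrt K)$. By Pinsker's inequality and the triangle inequality,
$$\mathbb E_p|z_k-z^*(p)|+\mathbb E_{p'}|z_k-z^*(p')|\ge\frac1{80\sqrt K}.$$
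Averaging over $p$ and $r$, and summing over the $K$ episodes, proves part (c). ∎
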